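\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\argmin{\mathop{\rm argmin}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bgam}{\boldsymbol{\gamma}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf A Short Convergence Proof for Bilevel Distributed\\ Optimization in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

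\begin{abstract}
The iteratively regularized push-pull method lets the agents of a directed network minimize a strongly convex function over the minimizers of a convex one. We give a short, self-contained proof of Yousefian's convergence and rate theorem for this method, under the original assumptions. The proof follows the norm of the regularized gradient at the averaged iterate. This norm and a single network error obey two scalar recursions, and one induction bounds both. Neither the Tikhonov trajectory nor a spectral analysis of an error matrix is needed. The resulting rates are also sharper. With step-sizes of order $k^{-a}$ and regularization of order $k^{-b}$, the consensus bound improves from $\Oh(k^{-(1-a-b)})$ to $\Oh(1/k)$, the suboptimality bound improves by a factor $k^{-b}$, and the infeasibility is $o(k^{-b})$.
\end{abstract}

\section{Introduction}
This paper concerns $m$ agents that exchange messages over a directed network in order to solve
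\begin{align}\label{eq:problem}
\min_{x\in\mathbb{R}^n}\ f(x)\quad\hbox{s.t.}\ \ x\in\argmin_{z\in\mathbb{R}^n}\ g(z),
\end{align}
where $f\triangleq\sum_{i=1}^m f_i$, $g\triangleq\sum_{i=1}^m g_i$, and the pair $(f_i,g_i)$ is private to agent $i$.
\begin{assumption}\label{as:problem}
(a) Every $f_i:\mathbb{R}^n\to\mathbb{R}$ is $L_f$-smooth and $\mu_f$-strongly convex. (b) Every $g_i:\mathbb{R}^n\to\mathbb{R}$ is $L_g$-smooth and convex. (c) The function $g$ attains its minimum.
\end{assumption}
The feasible set of \eqref{eq:problem} is then nonempty, closed and convex, so there is exactly one solution $x^*$.

\noindent\textbf{Special cases of the model:} Two instances are singled out in \cite{You21}.

\noindent (i) To minimize $f$ under feasible constraints $A_ix^T=\beta_i$ for $1\le i\le m$ and $x_j\ge0$ for $j\in\mathcal{J}$, take
\begin{align}\label{eq:gi}
g_i(x):=\tfrac12\|A_ix^T-\beta_i\|^2+\tfrac1{2m}\textstyle\sum_{j\in\mathcal{J}}\max\{0,-x_j\}^2.
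\end{align}
(ii) To find the least-norm minimizer of a merely convex $g$, take $f_i(x):=\|x\|^2/m$.

\noindent\textbf{Existing theory:} The push-pull method for strongly convex problems is due to Pu, Shi, Xu and Nedi\'c \cite{Pu21} and to Xin and Khan \cite{Xin18}. Its analysis, following Qu and Li \cite{Qu18}, rests on a linear system of inequalities for three errors. Yousefian \cite{You21} adapted the method to \eqref{eq:problem} by running it on $g+\lambda_kf$, with $\lambda_k$ of order $k^{-b}$ and step-sizes of order $k^{-a}$. The main result there, \cite[Theorem 1]{You21}, states that under Assumptions \ref{as:problem}--\ref{as:rules} of the present paper the averaged iterate $\bar x_k$ tends to $x^*$, both consensus errors are $\Oh(k^{-(1-a-b)})$, and, for all large $k$,
\begin{align}
f(\bar x_k)-f(x^*)&\le\tfrac{Q_1L}{2}\,k^{-(2-2a-3b)},\label{eq:oldf}\\
g(\bar x_k)-g(x^*)&\le\tfrac{Q_2L}{2}\,k^{-(2-2a-2b)}+\lambda_0Q_3k^{-b}.\label{eq:oldg}
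\end{align}
Here $L\triangleq L_g+\lambda_0L_f$ and $Q_1,Q_2,Q_3$ are some positive constants. The proof first establishes the convergence of the Tikhonov trajectory $\argmin(g+\lambda_kf)$ and bounds its increments. It then couples the distance to this trajectory with the two consensus errors through a time-varying $3\times3$ matrix, applies a determinant test to that matrix, and ends with an induction. Qiu, Yousefian and Zhang \cite{Qiu24} extend the method to monotone lower-level mappings, assuming also $2a+3b<2$. They use the same trajectory and the same three errors. These are the only analyses of the method that we know of.

In centralized problems there is another route. Bo\c{t} and Nguyen \cite{Bot24} follow the norm of the regularized operator along a Tikhonov flow, and Chen \cite{Chen26} does so for the regularized forward step by separating progress from drift. Closely related estimates for successive iterates are given by Sabach and Shtern \cite{Sab17} and by Cai and Zheng \cite{Cai26}.

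\noindent\textbf{Research gap and contributions:} We bring this centralized idea to the network setting, where it removes most of the work. The norm $r_k$ of the regularized gradient at $\bar x_k$ controls the size of the agents' steps, the effect of changing $\lambda_k$, and the objective gaps. So the proof reduces to two scalar recursions (Proposition \ref{prop:rec}) and one induction (Proposition \ref{prop:ind}), with no prior bound on the iterates. The bounds on the gaps tend to zero for all admissible $a$ and $b$, which \eqref{eq:oldf} does not. Convergence to $x^*$ therefore follows from the rates, and the Tikhonov trajectory never appears. Theorem \ref{thm:main} contains every assertion of \cite[Theorem 1]{You21}, with better rates. Its proof uses no result from the works cited above.

\noindent\textbf{Notation:} Points of $\mathbb{R}^n$ and gradients are rows. Vectors in $\mathbb{R}^m$, including the all-ones vector $\one$, are columns. We write $\|\cdot\|$ for the Euclidean and Frobenius norms. If $\bx\in\mathbb{R}^{m\times n}$ has rows $x_i$, then $\nabla\mathbf{f}(\bx)$ and $\nabla\mathbf{g}(\bx)$ have rows $\nabla f_i(x_i)$ and $\nabla g_i(x_i)$. A function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. It is $\mu$-strongly convex if $\langle\nabla h(x)-\nabla h(z),x-z\rangle\ge\mu\|x-z\|^2$ for all $x,z$, or equivalently
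\begin{align}\label{eq:sc}
h(x)-h(z)\le\langle\nabla h(x),x-z\rangle-\tfrac\mu2\|x-z\|^2.
\end{align}
The symbol $\Oh(\xi_k)$ denotes a term whose norm is at most $M\xi_k$ for all large $k$, with $M$ independent of $k$.

\section{Outline of the algorithm}
At time $k$, agent $i$ holds row $i$ of a decision matrix $\bx_k$ and of a tracking matrix $\by_k$, both in $\mathbb{R}^{m\times n}$, and uses a step-size $\gamma_{i,k}\ge0$. Put $\bgam_k\triangleq\mathrm{diag}(\gamma_{1,k},\ldots,\gamma_{m,k})$ and $\bG_k\triangleq\nabla\mathbf{g}+\lambda_k\nabla\mathbf{f}$. The method of \cite{You21} starts from any $\bx_0$, sets $\by_0:=\bG_0(\bx_0)$, and repeats
\begin{align}
\bx_{k+1}&:=\bR(\bx_k-\bgam_k\by_k),\label{eq:x}\\
\by_{k+1}&:=\bC\by_k+\bG_{k+1}(\bx_{k+1})-\bG_k(\bx_k).\label{eq:y}
\end{align}
The digraph of a nonnegative $m\times m$ matrix $\bW$ has an edge from $j$ to $i$ when $W_{ij}>0$. A \emph{root} of $\bW$ is a vertex from which all others can be reached, that is, the root of a spanning tree.
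\begin{assumption}\label{as:RC}
The matrices $\bR$ and $\bC^T$ are nonnegative and row-stochastic, have positive diagonals, and share a root.
\end{assumption}

\section{Preliminaries of the analysis}
We begin with the facts about averaging that we need. They are classical: the proof combines Doeblin's argument with the usual construction of an adapted norm. Compare \cite[Lemmas 1, 3 and 4]{Pu21}.

\begin{lemma}[Properties of the mixing matrices]\label{lem:mix}
Let Assumption \ref{as:RC} hold. (i) There are unique nonnegative $u,v\in\mathbb{R}^m$ with $u^T\bR=u^T$, $\bC v=v$ and $\one^Tu=\one^Tv=m$. The powers of $\bR$ and $\bC$ converge geometrically to $\bP_\bR\triangleq\one u^T/m$ and $\bP_\bC\triangleq v\one^T/m$. (ii) There are $\kappa>0$ and $\sigma\in(0,1)$ such that, for $\bW\in\{\bR,\bC\}$, the seminorm
\[
|\bz|_\bW\triangleq\textstyle\sum_{j\ge0}\|(\bW^j-\bP_\bW)\bz\|
\]
on $\mathbb{R}^{m\times n}$ satisfies
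\[
\|\bz-\bP_\bW\bz\|\le|\bz|_\bW\le\kappa\|\bz\|,\qquad|\bW\bz|_\bW\le\sigma|\bz|_\bW.
\]
\end{lemma}
\begin{proof}
\textbf{(i)} Let $\bW$ be $\bR$ or $\bC^T$, with root $\ell$. Padding paths with self-loops gives $(\bW^m)_{i\ell}\ge\delta$ for all $i$ and some $\delta\in(0,1)$. For $z\in\mathbb{R}^m$, each entry of $\bW^mz$ is thus $\delta z_\ell$ plus $1-\delta$ times a convex combination of the entries of $z$. So the nested intervals $[\min_i(\bW^jz)_i,\max_i(\bW^jz)_i]$ shrink by the factor $1-\delta$ every $m$ steps. Hence $\bW^j\to\one\pi^T$ geometrically for a probability vector $\pi$, and $\pi^T\bW=\pi^T$. Any stationary probability vector $\tilde\pi$ satisfies $\tilde\pi^T=\tilde\pi^T\bW^j\to\pi^T$, which gives uniqueness.

\noindent\textbf{(ii)} Write $\bP=\bP_\bW$, and let $\kappa>1$ bound $\sum_j\|\bW^j-\bP\|$ for both matrices. The first two inequalities are immediate. From $\bW\bP=\bP\bW=\bP^2=\bP$ we get
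\begin{align*}
|\bz|_\bW&=|\bz-\bP\bz|_\bW\le\kappa\|\bz-\bP\bz\|,\\
|\bW\bz|_\bW&=|\bz|_\bW-\|\bz-\bP\bz\|.
\end{align*}
So $\sigma:=1-1/\kappa$ works.
\end{proof}

\begin{assumption}[Update rules]\label{as:rules}
Let $\hat\gamma_k\triangleq\max_i\gamma_{i,k}$ and $\alpha_k\triangleq u^T\bgam_kv/m$. For all $k\ge0$,
\[
\hat\gamma_k=\tfrac{\hat\gamma_0}{(k+1)^a},\qquad\lambda_k=\tfrac{\lambda_0}{(k+1)^b},\qquad\alpha_k\ge\theta\hat\gamma_k,
\]
where $\hat\gamma_0,\lambda_0,\theta>0$, $0<b<a$ and $a+b<1$.
\end{assumption}
Since also $\alpha_k\le m\hat\gamma_k$, the effective step-size $\alpha_k$ has exact order $k^{-a}$. From now on, Assumptions \ref{as:problem}--\ref{as:rules} are in force.

\begin{definition}\label{def:main}
Let $\bar x_k\triangleq u^T\bx_k/m$, $\bar y_k\triangleq\one^T\by_k/m$, $\phi_k\triangleq(g+\lambda_kf)/m$ and $\bar g_k\triangleq\nabla\phi_k(\bar x_k)$. The residual, the two consensus errors and the drift are
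\begin{gather*}
r_k\triangleq\|\bar g_k\|,\qquad p_k\triangleq|\bx_k|_\bR,\qquad q_k\triangleq|\by_k|_\bC,\\
d_k\triangleq\|\bG_{k+1}(\one\bar x_k)-\bG_k(\one\bar x_k)\|.
\end{gather*}
\end{definition}
By Lemma \ref{lem:mix},
\begin{align}\label{eq:cons}
\|\bx_k-\one\bar x_k\|\le p_k,\qquad\|\by_k-v\bar y_k\|\le q_k.
\end{align}
The function $\phi_k$ is $\mu_f\lambda_k$-strongly convex, and $\nabla\phi_k(x)=\one^T\bG_k(\one x)/m$. Both $\bG_k$ and $\nabla\phi_k$ are $L$-Lipschitz for every $k$.

\begin{lemma}[Tracking and drift]\label{lem:track}
We have (i) $\by_k=v\bar g_k+\Oh(p_k+q_k)$, and (ii) $d_k=\Oh(k^{-1}r_k+k^{-1-b})$.
\end{lemma}
\begin{proof}
\textbf{(i)} By \eqref{eq:y} and $\one^T\bC=\one^T$, the row $\one^T(\by_k-\bG_k(\bx_k))$ keeps its initial value, zero. This is the usual tracking identity. It gives $\bar y_k-\bar g_k=\one^T(\bG_k(\bx_k)-\bG_k(\one\bar x_k))/m$, which has norm at most $Lp_k$. Now use the second bound in \eqref{eq:cons}.

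\noindent\textbf{(ii)} Strong convexity and $\nabla g(x^*)=0$ give
\[
\mu_f\lambda_k\|\bar x_k-x^*\|\le\|\bar g_k-\nabla\phi_k(x^*)\|\le r_k+\lambda_k\|\nabla f(x^*)\|.
\]
As $\nabla\mathbf{f}$ is Lipschitz, $\lambda_k\|\nabla\mathbf{f}(\one\bar x_k)\|=\Oh(r_k+\lambda_k)$. The drift $d_k$ is this quantity times $1-\lambda_{k+1}/\lambda_k=1-(\frac{k+1}{k+2})^b\le\frac1{k+2}$.
\end{proof}

\section{Convergence and rate analysis}
We first merge the consensus errors into one network error and couple it with the residual.

\begin{proposition}\label{prop:rec}
There are $\eta>0$ and $c\in(0,\frac12)$ such that, with $e_k\triangleq p_k+\eta q_k$, for all large $k$,
\begin{align}
e_{k+1}&\le(1-2c)\,e_k+\Oh(k^{-a}r_k+k^{-1}),\label{eq:e}\\
r_{k+1}&\le(1-2ck^{-a-b})\,r_k+\Oh(k^{-a}e_k+k^{-1-b}).\label{eq:r}
\end{align}
\end{proposition}
\begin{proof}
We start with \eqref{eq:e}. Apply Lemma \ref{lem:mix}(ii) to \eqref{eq:x} and \eqref{eq:y}, and compare each gradient term in \eqref{eq:y} with its value at $\one\bar x_k$:
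\begin{align*}
p_{k+1}&\le\sigma p_k+\kappa\hat\gamma_k\|\by_k\|,\\
q_{k+1}&\le\sigma q_k+\kappa\left(L\|\bx_{k+1}-\one\bar x_k\|+d_k+Lp_k\right).
\end{align*}
Since $\bx_{k+1}-\one\bar x_k=\bR(\bx_k-\one\bar x_k-\bgam_k\by_k)$, there is a constant $N>0$ with
\[
q_{k+1}\le\sigma q_k+N(p_k+\hat\gamma_k\|\by_k\|+d_k).
\]
The choice $\eta:=(1-\sigma)/(2N)$ therefore gives
\[
e_{k+1}\le\tfrac{1+\sigma}2\,e_k+\Oh(\hat\gamma_k\|\by_k\|+d_k).
\]
By Lemma \ref{lem:track}, the last term is $\Oh(k^{-a}e_k+k^{-a}r_k+k^{-1})$. As $k^{-a}\to0$, \eqref{eq:e} holds for every small enough $c$.

For \eqref{eq:r}, multiply \eqref{eq:x} by $u^T/m$ and use Lemma \ref{lem:track}(i). As in \cite{Pu21}, the average takes an inexact gradient step:
\[
\bar x_{k+1}=z_k+\Oh(k^{-a}e_k),\qquad z_k\triangleq\bar x_k-\alpha_k\bar g_k.
\]
Let $w_k\triangleq\nabla\phi_{k+1}(z_k)-\nabla\phi_{k+1}(\bar x_k)$. Smoothness and $\|\nabla\phi_{k+1}(\bar x_k)-\bar g_k\|\le d_k$ give
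\begin{align}
r_{k+1}&\le\|\nabla\phi_{k+1}(z_k)\|+\Oh(k^{-a}e_k)\notag\\
&\le\|\bar g_k+w_k\|+d_k+\Oh(k^{-a}e_k).\label{eq:split}
\end{align}
Strong convexity gives $\langle w_k,\bar g_k\rangle\le-\mu_f\lambda_{k+1}\alpha_kr_k^2$, and smoothness gives $\|w_k\|\le L\alpha_kr_k$. Hence
\[
\|\bar g_k+w_k\|^2\le(1-2\mu_f\lambda_{k+1}\alpha_k+L^2\alpha_k^2)\,r_k^2.
\]
Because $a>b$, eventually $L^2\alpha_k\le\mu_f\lambda_{k+1}$, and then
\[
\|\bar g_k+w_k\|\le(1-\tfrac12\mu_f\lambda_{k+1}\alpha_k)\,r_k.
\]
Insert this and Lemma \ref{lem:track}(ii) into \eqref{eq:split}. The product $\lambda_{k+1}\alpha_k$ has exact order $k^{-a-b}$, while the drift adds only $\Oh(k^{-1})$ to the coefficient of $r_k$. As $a+b<1$, \eqref{eq:r} holds for every small enough $c$.
\end{proof}

The next step is a two-sequence form of the standard argument for recursions of Chung's type \cite{Chung54}.

\begin{proposition}\label{prop:ind}
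We have $r_k=\Oh(k^{a-1})$ and $e_k=\Oh(1/k)$.
\end{proposition}
\begin{proof}
Put $s_k\triangleq k^{1-a}r_k$, $t_k\triangleq ke_k$ and $c_k\triangleq ck^{-a-b}$. Multiply \eqref{eq:e} by $k+1=(1+\frac1k)k$ and \eqref{eq:r} by $(k+1)^{1-a}\le(1+\frac1k)k^{1-a}$. Since $\frac1k\le c_k\le c$ for large $k$, there are $M\ge1$ and $K$ such that, for $k\ge K$,
\begin{align*}
t_{k+1}&\le(1-c)\,t_k+c\,M(s_k+1),\\
s_{k+1}&\le(1-c_k)\,s_k+c_k\,M(k^{b-a}t_k+1).
\end{align*}
Both right-hand sides are convex combinations. Enlarge $K$ so that $K^{a-b}\ge4M^2$, and let $B:=\max\{2M,s_K,t_K\}$. The bounds $s_k\le B$ and $t_k\le2MB$ hold at $k=K$. If they hold at some $k\ge K$, then
\[
M(s_k+1)\le2MB,\quad M(k^{b-a}t_k+1)\le\tfrac B2+M\le B,
\]
so they hold at $k+1$. Thus $s_k$ and $t_k$ are bounded.
\end{proof}

The main result now follows from strong convexity.

\begin{theorem}[Rates for the bilevel model]\label{thm:main}
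Under Assumptions \ref{as:problem}--\ref{as:rules}, the iterates \eqref{eq:x}--\eqref{eq:y} have the following properties.

\noindent (a) $\bar x_k\to x^*$. In any fixed norms, $\bx_k-\one\bar x_k$ and $\by_k-v\bar y_k$ are $\Oh(1/k)$.

\noindent (b) $f(\bar x_k)-f(x^*)\le Qk^{-(2-2a-2b)}$ for some $Q>0$ and all large $k$.

\noindent (c) $0\le g(\bar x_k)-g(x^*)=o(k^{-b})$.
\end{theorem}
\begin{proof}
The consensus bounds follow from \eqref{eq:cons}, Proposition \ref{prop:ind} and the equivalence of norms. By \eqref{eq:sc}, with $D=\|\bar x_k-x^*\|$,
\[
\phi_k(\bar x_k)-\phi_k(x^*)\le r_kD-\tfrac{\mu_f\lambda_k}2D^2\le\tfrac{r_k^2}{2\mu_f\lambda_k}.
\]
Multiply by $m/\lambda_k$ and use $r_k/\lambda_k=\Oh(k^{a+b-1})$. For some $Q>0$ and all large $k$,
\begin{align}\label{eq:gap}
\frac{g(\bar x_k)-g(x^*)}{\lambda_k}+f(\bar x_k)-f(x^*)\le\frac{Q}{k^{2-2a-2b}}.
\end{align}
The first term is nonnegative, which proves (b).

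The right side of \eqref{eq:gap} tends to zero, so $\limsup_kf(\bar x_k)\le f(x^*)$. As $f$ is coercive, $\{\bar x_k\}$ is bounded. As $f$ is bounded below, \eqref{eq:gap} also gives $g(\bar x_k)\to g(x^*)$. Every cluster point of $\{\bar x_k\}$ thus minimizes $g$ and has $f$-value at most $f(x^*)$, so it equals $x^*$. This completes (a).

Finally, $f(\bar x_k)\to f(x^*)$ by (a). So the first term of \eqref{eq:gap} tends to zero, which is (c).
\end{proof}

Theorem \ref{thm:main} implies \cite[Theorem 1]{You21} in full. Part (a) gives the convergence and consensus statements, since $1/k\le k^{-(1-a-b)}$. Part (b) gives \eqref{eq:oldf} with $Q_1=2Q/L$. Part (c) gives \eqref{eq:oldg} with any $Q_2,Q_3>0$.

\begin{remark}
Reading both gaps from the regularized objective follows \cite{You21}. There the regularized gap is bounded by the squared distance to the Tikhonov trajectory, estimated as $\Oh(k^{-(2-2a-2b)})$. The bound $r_k^2/(2\mu_f\lambda_k)$ is smaller by a factor of order $\lambda_k$. We also avoid a delicate step in the proof of \cite[Proposition 2(a)]{You21}. That step needs the spectral norm of the $3\times3$ error matrix to be below one, whereas the determinant test controls its spectral radius, and the $(3,2)$ entry can exceed one when $L_g$ is large.
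\end{remark}

We close with the two special cases of the introduction. In both, Theorem \ref{thm:main}(a) gives convergence and $\Oh(1/k)$ consensus errors.

\begin{corollary}[Rates under linear constraints]
In case (i), let Assumptions \ref{as:problem}(a), \ref{as:RC} and \ref{as:rules} hold with $a=0.25$ and $b=0.25-\epsilon$, where $0<\epsilon<0.25$. Then $f(\bar x_k)-f(x^*)\le\Oh(k^{-1-2\epsilon})$ and $\sum_i\|A_i\bar x_k^T-\beta_i\|^2=o(k^{-0.25+\epsilon})$.
\end{corollary}
\begin{proof}
The functions \eqref{eq:gi} are convex, smooth and nonnegative, and their sum vanishes exactly on the nonempty feasible set. So Theorem \ref{thm:main} applies with $g(x^*)=0$.
\end{proof}

\begin{corollary}[Rates without strong convexity]
In case (ii), let Assumptions \ref{as:problem}(b,c), \ref{as:RC} and \ref{as:rules} hold with $a=0.5$ and $b=0.5-\epsilon$, where $0<\epsilon<0.5$. Then $\bar x_k$ tends to the least-norm minimizer of $g$, and $g(\bar x_k)-\min g=o(k^{-0.5+\epsilon})$.
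\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $\mu_f=L_f=2/m$.
\end{proof}

For comparison, the lower-level exponents in \cite[Corollaries 1 and 2]{You21} approach $0.2$ and $0.4$, respectively.

\end{document}
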